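# Lag-One Granger Causal Inference without Sparsity in Stable Linear and Contractive Additive Networks with a Non-Gaussian Cause

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for Granger causal inference among $d\gg T$ time series of length $T$ rely on sparsity. We remove this requirement for lag-one effects in two models: linear autoregressions with geometrically decaying impulse responses, and contractive additive autoregressions with unknown smooth nonlinearities and smooth noise. The innovations consist of independent sub-Gaussian components plus correlated Gaussian noise.

Suppose that the effect under study is linear, possibly zero, and that the innovation of its candidate cause is bounded away from the normal laws. We construct an asymptotically normal estimator with confidence intervals of length $O(T^{-1/2})$ whenever $\log d\le T^{1-\varepsilon}$. The estimator is a contour integral around a complex zero of a moment generating function, and Cauchy's theorem removes the confounding exactly. For $\log d\le T^{1/25}$ we also control the false discovery rate asymptotically over the whole network. Conversely, when $d\gg T^2$, no test has nontrivial worst-case power if the cause has a Gaussian innovation or if the effect occurs at lag two. The procedure runs in polynomial time, but its tuning constants are not explicit.

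## 1 Introduction

One time series is a Granger cause of another if its past helps to predict the other after all remaining series have been taken into account (Granger, 1969). When the series outnumber the observations, taking them all into account is the main difficulty.

Chaudhry, Xu & Gu (2017) addressed this difficulty by de-biasing the Lasso, with the aim of providing confidence intervals and false discovery rate (FDR) control. They assume a linear model with Gaussian noise and about $\sqrt T/\log d$ nonzero coefficients in the equation of interest. They leave non-Gaussian noise and nonlinear causality for future work. In a neural or climatic system, however, each series may receive a great many weak, nonlinear inputs. These can jointly explain a fixed share of its variance while being individually undetectable. The regression that is supposed to remove the confounding then cannot be estimated.

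A small example shows why inference may still be possible. Let $Z=\xi+G$ and $Y=\theta Z+U$, where $\xi=\pm1$ is a fair sign independent of the unobserved pair $(G,U)$. Then
$$\mathbb E[\sin(\pi Z/2)\mid G,U]=0,\qquad \mathbb E[Z\sin(\pi Z/2)]=\mathbb E\cos(\pi G/2).$$
Thus $\sin(\pi Z/2)$ is an exact instrument for $\theta$, provided that the last expectation is nonzero. The instrument exists because $\mathbb Ee^{z\xi}$ vanishes at $z=\mathrm i\pi/2$.

Every sub-Gaussian law other than the normal has such a complex zero. To use it, we must locate it without observing $\xi$, distinguish it from zeros contributed by $G$, and ensure that the instrument is strong. We show that all three tasks can be accomplished by adjusting for a *bounded* number of past coordinates, however dense the network is.

We make three contributions. They concern lag-one effects, under the innovation and stability assumptions of Section 5.

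1. We give root-$T$ confidence intervals for any linear edge leaving a series with a non-Gaussian innovation, for $\log d\le T^{1-\varepsilon}$. The innovation laws are unknown, no particular cumulant has to be nonzero, and all other series may have Gaussian innovations. In the contractive additive model, every other edge may be an unknown nonlinear function. In the linear model, no contraction is needed.
2. We control the FDR in both models for $\log d\le T^{1/25}$. The null statistics for one response turn out to be asymptotically pairwise independent, even when the series are strongly correlated.
3. We prove that neither the non-Gaussianity of the cause nor the restriction to lag one can be dropped when $d\gg T^2$.

Section 2 reviews earlier work. Section 3 introduces the models and the contour identity, Section 4 describes the procedure, and Section 5 states the theory. Section 6 concludes. The proofs are in the appendices.

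## 2 Related Work

Inference for high-dimensional time series has developed from the de-biased Lasso (Javanmard & Montanari, 2014). Besides Chaudhry et al. (2017), see Zheng & Raskutti (2019), Adamek et al. (2023) and Deshpande et al. (2023). All assume exact or approximate sparsity, as does the estimation theory of Zhou & Raskutti (2019) for additive autoregressions. For Gaussian regression, Cai & Guo (2017) show that root-$n$ intervals require strong sparsity, and Bradic et al. (2022) transfer the requirement to the precision matrix. Time series results without sparsity, such as Mikusheva & Sølvsten (2023) and Lahiry & Tieplova (2026), treat dimensions proportional to $T$.

Non-Gaussianity has long been used for identification (Reiersøl, 1950; Shimizu et al., 2006), including in autoregressions and under hidden confounding (Geiger et al., 2015; Tramontano et al., 2025). These results concern linear models of fixed size. The high-dimensional theory of Wang & Drton (2020) restricts the in-degree of the graph.

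The closest precursors are Mackey et al. (2018) and Jin et al. (2025), who show that non-Gaussian treatment noise reduces sensitivity to nuisance estimation in partially linear models. With nuisance error $\epsilon$ and a nonzero cumulant of order $r+1$, Jin et al. obtain error $O(\epsilon^r+n^{-1/2})$. In a dense network $\epsilon$ does not tend to zero, so such a bound does not give consistency. Our identity has no remainder.

Several ingredients are borrowed. The use of Hadamard's theorem to characterize the normal law goes back to Cramér. Complex zeros yield unbiased estimators of zero in the theory of incomplete location families (Mattner, 1993). Our selection rule is in the spirit of minimum entropy deconvolution (Donoho, 1981). The nonlinear analysis uses the second order Poincaré inequality of Chatterjee (2009), and the passage from pairwise tail estimates to the false discovery proportion follows Liu (2013).

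**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $d_{BL}$ for the bounded Lipschitz distance. For complex $z$, let $M_V(z)=\mathbb Ee^{zV}$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Point masses count as normal laws. Positive constants $c,C$ depend only on the parameters $K,\rho,\delta$ of Section 5, unless indicated otherwise.

## 3 Granger Causality and its Contour Representation

We observe $X_1,\dots,X_T\in\mathbb R^d$ from a stationary process with innovations
$$\epsilon_t=\xi_t+B\zeta_t. \tag{3.1}$$
The scalars $\xi_{t,k}$ and the standard normal vectors $\zeta_t$ are mutually independent, and the law of $\xi_{t,k}$ depends only on $k$. The process is the causal solution of one of the following equations:
$$X_t=\sum_{l=1}^pA_lX_{t-l}+\epsilon_t, \tag{L}$$
$$X_{t,j}=\sum_{k=1}^df_{jk}(X_{t-1,k})+\epsilon_{t,j},\qquad 1\le j\le d. \tag{N}$$
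All matrices, functions and innovation laws are unknown, as is $p$.

For $i\ne j$, call the edge $i\to j$ *linear with slope* $\theta_{ji}$ if $(A_1)_{ji}=\theta_{ji}$ in (L), or if $f_{ji}$ is affine with slope $\theta_{ji}$ in (N). Call it *null* if it is linear with slope zero. In (N), and in (L) with $p=1$, the non-null edges form the Granger causal graph.

Let $D_t$ be a function of $X_{t-1},X_{t-2},\dots$, and set
$$Y_t=X_{t+1,j},\qquad Z_t=X_{t,i}-D_t,\qquad G_t=Z_t-\xi_{t,i}. \tag{3.2}$$
Regard these as functions of the independent variables in (3.1). Then $G_t$ does not involve $\xi_{t,i}$. For a linear edge, neither does $U_t=Y_t-\theta_{ji}Z_t$. In particular, $M_Z=M_\xi M_G$, where $\xi=\xi_{t,i}$.

Let $\gamma$ be a circle in $\mathbb C$. Call $(D,\gamma)$ *valid* if $M_G$ has no zero on or inside $\gamma$, while $M_\xi$ has no zero on $\gamma$ and $\nu\ge1$ zeros inside it, counted with multiplicity. Write
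$$\Lambda[F]=\operatorname{Re}\frac1{2\pi\mathrm i\,\nu}\oint_\gamma F(z)\,dz,\qquad M=M_Z,\qquad Q(z)=\mathbb E[Y_te^{zZ_t}].$$

**Lemma 3.1.** *Suppose that $Y_t,Z_t$ are sub-Gaussian, $i\to j$ is linear, and $(D,\gamma)$ is valid. Then*
$$\theta_{ji}=\Lambda[Q/M]. \tag{3.3}$$
*Moreover, $\phi_t=\Lambda[(Y_t-Q/M)e^{zZ_t}/M]$ has conditional mean zero given all the independent variables in (3.1) other than $\xi_{t,i}$.*

Validity does not require $D_t$ to be close to the conditional mean of $X_{t,i}$. For this reason (3.3) remains usable when that mean cannot be estimated.

## 4 Asymptotic Inference without Sparsity

### 4.1 Confidence Intervals and Hypothesis Tests

For an integer $N$, let $\mathcal G_N$ be the finite set of continuous piecewise linear functions $g$ with $g(0)=0$, knots in $N^{-1}\mathbb Z\cap[-N,N]$, and slopes in $N^{-1}\mathbb Z\cap[-2,2]$. Let $\mathcal D_N$ consist of all sums of at most $N$ terms $g(X_{t-h,k})$, with $g\in\mathcal G_N$, $1\le h\le N$ and $1\le k\le d$. For fixed $N$, this dictionary has $O(d^N)$ elements.

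The tuning parameters are $N$, a finite family $\mathcal C$ of circles, and thresholds $a_1>a_2>0$. None depends on $d$ or $T$. Put $T_1=\lfloor T/\log T\rfloor$ and $L=\lceil\log^2T\rceil$. Let $[x]$ denote $x$ clipped at $\pm(\log T)^{2/3}$.

**Selection.** Fix the cause $i$. For each $D\in\mathcal D_N$, let $\widetilde M_D(z)$ be the average of $\exp(z[X_{t,i}-D_t])$ over $N<t\le T_1$.

1. Keep each $\gamma\in\mathcal C$ for which $\max_D\min_\gamma|\widetilde M_D|\ge a_1$.
2. For each kept circle, consider all $D$ with $\min_\gamma|\widetilde M_D|\ge a_2$. Choose one for which $\widetilde M_D$ has the fewest zeros inside $\gamma$. This number is a winding number.
3. Return any kept circle whose minimal count $\nu$ is positive, together with its $D$. If there is none, abstain.

The zeros of $M_\xi$ are present for every $D$, so minimizing the count can remove only the spurious ones. Let $\mathcal A_i$ be the event that we do not abstain.

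**Estimation.** Form $Z_t$ and $\Lambda$ from the selected $D,\gamma,\nu$. Summing over the $n\sim T$ times $T_1+2L\le t<T$, define
$$\widehat M(z)=\frac1n\sum_te^{z[Z_t]},\qquad \widehat Q(z)=\frac1n\sum_t[Y_t]e^{z[Z_t]},\qquad \widehat\theta_{ji}=\Lambda[\widehat Q/\widehat M], \tag{4.1}$$
$$\widehat\phi_t=\Lambda\big[([Y_t]-\widehat Q/\widehat M)e^{z[Z_t]}/\widehat M\big],\qquad \widehat\sigma_{ji}^2=\frac1n\sum_t\widehat\phi_t^2 .$$
If $\widehat M$ vanishes on $\gamma$ or $\widehat\sigma_{ji}=0$, set $\widehat\theta_{ji}=0$ and $\widehat\sigma_{ji}=1$. The confidence interval and the p-value are
$$I_{ji}=\widehat\theta_{ji}\pm\Phi^{-1}(1-\alpha/2)\frac{\widehat\sigma_{ji}}{\sqrt n},\qquad P_{ji}=2\bar\Phi\Big(\frac{\sqrt n|\widehat\theta_{ji}|}{\widehat\sigma_{ji}}\Big). \tag{4.2}$$
On abstention we report $I_{ji}=\mathbb R$ and $P_{ji}=1$.

### 4.2 False Discovery Rate Control

Given $m$ p-values, the BH procedure (Benjamini & Hochberg, 1995) rejects the $k$ smallest, where $k$ is maximal subject to $P_{(k)}\le\alpha k/m$. The BY procedure (Benjamini & Yekutieli, 2001) replaces $\alpha$ by $\alpha/\sum_{l\le m}l^{-1}$. The false discovery proportion (FDP) is the fraction of rejected edges that are null, and the FDR is its expectation. We apply BY to the whole network and BH to the candidate causes of one response.

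## 5 Main Theory

Fix $K\ge1$, $0<\rho<1$ and $\delta>0$.

**Definition 5.1.** Let $\mathcal S_b$ be the set of laws satisfying $\mathbb Ee^{s\xi}\le e^{b^2s^2/2}$ for all real $s$. Series $i$ is *$\delta$-non-Gaussian* if the law of $\xi_{t,i}$ has $d_{BL}$-distance at least $\delta$ from every centered normal law.

**Assumption 5.2.** Each $\xi_{t,k}$ has its law in $\mathcal S_K$. Also, $\|B\|\le K$ and $\operatorname{Var}(\epsilon_{t,k})\ge K^{-2}$.

**Assumption 5.3.** One of the following holds.

- Model (L) holds with $X_t=\sum_{h\ge0}\Psi_h\epsilon_{t-h}$, where $\Psi_0=I$ and every row of $\Psi_h$ has norm at most $K\rho^h$.
- Model (N) holds with $f_{jk}\in C^3$ and $|\mathbb EX_{t,k}|\le K$. For all $x\in\mathbb R^d$, the matrices $J^{(a)}(x)=[f^{(a)}_{jk}(x_k)]_{j,k}$ satisfy $\|J^{(1)}(x)\|\le\rho$ and $\|J^{(2)}(x)\|,\|J^{(3)}(x)\|\le K$. Finally, $\xi_{t,k}=u_k(\eta_{t,k})$, with $\eta_{t,k}$ independent standard normal, $u_k\in C^2$ and $|u_k'|,|u_k''|\le K$.

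The first case permits hubs and transition matrices of unbounded norm. It also covers every first-order model whose covariance $\Gamma$ has bounded eigenvalues, as in Chaudhry et al. (2017), provided that $\operatorname{Cov}(\epsilon_t)\succeq cI$. Indeed, we then have $A_1\Gamma A_1^\top\preceq(1-c/\|\Gamma\|)\Gamma$. The second case includes $X_t=A\tanh(X_{t-1})+\epsilon_t$ with uniform innovations and any dense $A$ satisfying $\|A\|\le\rho$.

Our structural result says that a bounded number of past coordinates suffices to keep $M_G$ away from zero at any given point.

**Theorem 5.4.** *For every $R\ge1$ there are $N$ and $c_0>0$, depending only on $K,\rho,R$, with the following property. Under Assumptions 5.2 and 5.3, for every $i$ and every $|z_0|\le R$, some $D\in\mathcal D_N$ gives $|M_G(z_0)|\ge c_0$ in (3.2).*

This leads to the main theorem.

**Theorem 5.5.** *There are tuning parameters depending only on $K,\rho,\delta$ for which the following holds. Fix $0<\varepsilon\le1/2$. Suppose that Assumptions 5.2 and 5.3 hold, $\log d\le T^{1-\varepsilon}$, and $i\to j$ is linear. For large $T$, uniformly over all such processes and edges:*

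1. *If series $i$ is $\delta$-non-Gaussian, then $\mathbb P(\mathcal A_i)\ge1-e^{-\sqrt T}$.*
2. *$\mathbb P(\mathcal A_i,\ \widehat\sigma_{ji}\notin[c,C])\le\exp(-T^{0.09})$.*
3. *For $0\le x\le T^{1/40}$ and either sign,*
$$\mathbb P\Big(\mathcal A_i,\ \pm\frac{\sqrt n(\widehat\theta_{ji}-\theta_{ji})}{\widehat\sigma_{ji}}\ge x\Big)=\bar\Phi(x)\big(\mathbb P(\mathcal A_i)+O(T^{-1/20})\big).$$

Taking $x=\Phi^{-1}(1-\alpha/2)$ gives the following corollary.

**Corollary 5.6.** *Under the conditions of Theorem 5.5, $I_{ji}$ has coverage at least $1-\alpha-o(1)$, whether or not the cause is Gaussian. If the cause is $\delta$-non-Gaussian, the coverage tends to $1-\alpha$ and the length is $O_P(T^{-1/2})$.*

We now turn to multiple testing. Call an edge *strong* if it is linear, its cause is $\delta$-non-Gaussian, and $|\theta_{ji}|\ge C_*\sqrt{\log(dT)/T}$. Here $C_*$ is a sufficiently large constant.

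**Theorem 5.7.** *Suppose that Assumptions 5.2 and 5.3 hold and $\log d\le T^{1/25}$. Fix $0<\alpha<1$, and use the tuning of Theorem 5.5.*

1. *BY applied to all $d(d-1)$ edges has $\mathrm{FDR}\le\alpha+o(1)$. With probability tending to one, it rejects every strong edge.*
2. *Fix a response $j$ and $m$ other series, all $\delta$-non-Gaussian. Suppose that $m_0$ of their edges into $j$ are null and that the number of strong ones tends to infinity. Then BH applied to these $m$ edges satisfies $\mathrm{FDP}-\alpha m_0/m\to0$ in probability and in mean.*

Part 2 is the counterpart of Theorem 5.9 of Chaudhry et al. (2017), with no sparsity and with nonlinear edges allowed. Our last theorem explains two of our restrictions.

**Theorem 5.8.** *Let $F\in\mathcal S_K$ be any known law of variance one, and let $d/T^2\to\infty$. There is $\theta_0=\theta_0(\rho)>0$ such that, in each problem below, the worst-case type I and type II errors of every test sum to at least $1-o(1)$.*

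1. *Test $(A_1)_{21}=0$ against $(A_1)_{21}=\theta_0$ in (L), where $p=1$, $\|A_1\|\le\rho$, $B=0$, $\xi_{t,1}\sim N(0,1)$, and all other $\xi_{t,k}$ have law $F$.*
2. *Test $(A_2)_{21}=0$ against $(A_2)_{21}=\theta_0$ in (L) under Assumption 5.3, where $p=2$, $(A_1)_{21}=0$, $B=I$, and all $\xi_{t,k}$ have law $F$.*

For fixed sub-Gaussian innovation laws of variance one, dense first-order linear models with $d\gg T^2$ and $\log d\le T^{1-\varepsilon}$ therefore obey a dichotomy. A non-Gaussian cause permits root-$T$ inference, while a Gaussian cause does not permit uniformly consistent estimation.

## 6 Conclusion

In the two models studied here, one non-Gaussian innovation can replace sparsity as the basis for inference on lag-one linear effects and for FDR control.

The result has limits. The tuning constants come from compactness arguments, and both the exponent $N$ and the variance may be large. We report no experiments and do not claim that exhaustive selection is practical. The tests are valid in nonlinear networks, but we prove power only against linear edges. Heavier-tailed laws such as the Laplace law have no zero to exploit. Efficient selection and power against general nonlinear edges remain open.

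## Appendix A. Preliminaries and Proof of Lemma 3.1

We use the following known facts.

**(F1)** The set $\mathcal S_b$ is weakly compact. By uniform integrability, weak convergence within it implies locally uniform convergence of the moment generating functions. These are entire of order at most two. By Hadamard's factorization theorem, only the normal ones have no zeros.

**(F2)** A Lipschitz function $W$ of countably many independent standard normals satisfies the Poincaré inequality $\operatorname{Var}W\le\mathbb E\|\nabla W\|^2$. If $W$ is $b$-Lipschitz, the law of $W-\mathbb EW$ belongs to $\mathcal S_b$.

**(F3)** (Chatterjee, 2009, Theorem 2.2.) Let $W$ be a $C^2$ function of a finite standard normal vector, with finite fourth moment and variance $v>0$. Its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,v^{-1}(\mathbb E\|\nabla W\|^4)^{1/4}(\mathbb E\|\nabla^2W\|^4)^{1/4}.$$

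**(F4)** (Zaitsev, 1987, Theorem 1.1.) Let $S$ be a sum of independent centered vectors in $\mathbb R$ or $\mathbb R^2$, each of norm at most $\tau$. Let $S'$ be centered normal with the same covariance. For every Borel set $A$, with $\lambda$-neighborhood $A^\lambda$,
$$\mathbb P(S\in A)\le\mathbb P(S'\in A^\lambda)+Ce^{-c\lambda/\tau}.$$
The same holds with $S$ and $S'$ exchanged, and the constants are absolute.

**Dependence bounds.** Let $\bar X_t$ be the conditional expectation of $X_t$ given $(\xi_s,\zeta_s)_{t-L\le s\le t}$. In both models,
$$\|X_{t,k}\|_{\psi_2}\le C,\qquad \|X_{t,k}-\bar X_{t,k}\|_{\psi_2}\le C\rho^L. \tag{A.1}$$
In (L) this follows from independence and the row bounds. In (N), write $\omega_s=(\eta_s,\zeta_s)$, and let $\partial$ denote the derivative with respect to $\omega=(\omega_s)_s$. The chain rule bounds the derivative of $X_t$ in $\omega_{t-h}$ by $2K\rho^h$. Hence $\|\partial X_t\|\le C$. Applying (F2), first unconditionally and then given the recent variables, proves (A.1).

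**Proof of Lemma 3.1.** Write $\theta=\theta_{ji}$. Independence gives $Q=\theta M'+M_\xi\,\mathbb E[U_te^{zG_t}]$. Therefore
$$\frac QM=\theta\frac{M'}M+q,\qquad q(z)=\frac{\mathbb E[U_te^{zG_t}]}{M_G(z)}.$$
The function $q$ is holomorphic near the closed disk, so $\Lambda[q]=0$. The argument principle gives $\Lambda[M'/M]=1$. This proves (3.3). Next,
$$\Big(Y_t-\frac QM\Big)\frac{e^{zZ_t}}M=\theta\Big(\frac{e^{zZ_t}}M\Big)'+(U_t-q)\frac{e^{zZ_t}}M.$$
The derivative integrates to zero around $\gamma$. Averaging the last term over $\xi_{t,i}$ gives $(U_t-q)e^{zG_t}/M_G$. This is holomorphic on the disk, so it also integrates to zero. ∎

## Appendix B. Proof of Theorem 5.4

Constants here may depend on $R$. For each model we prove the claim for all sufficiently large $N$.

### B.1 The linear model

Index past positions by $s=(h,k)$ with $h\ge1$, and write $X_s=X_{t-h,k}$ and $\xi_s=\xi_{t-h,k}$. In any coordinate of the process, the coefficients of the variables $\xi$ have Euclidean norm at most $b=K(1-\rho^2)^{-1/2}$. Let $\psi_s$ be the coefficient of $\xi_s$ in $X_{t,i}$.

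Uniformly over $\mathcal S_K$, we have $M_\xi(w)=1+O(|w|^2)$ near zero. So there is $a\in(0,1)$ such that
$$|M_{\xi_s}(w)|\ge e^{-C|w|^2}\qquad\text{for }|w|\le2aR.$$
Let $S=\{s:|\psi_s|>a\}$. Then $|S|\le b^2/a^2$, and the lags in $S$ are bounded because they satisfy $K\rho^h>a$.

Take $D=\sum_{s\in S}v_sX_s$ with $0\le v_s\le\beta:=a^3/b^3$. The coefficients $y_s$ of $\xi_s$ in $G$ satisfy $\|y-\psi\|\le|S|\beta b\le a$. Thus
$$M_G(z_0)=e^{\varsigma^2z_0^2/2}\prod_sM_{\xi_s}(z_0y_s),$$
where $\varsigma^2\le C$ is the variance contributed by the vectors $\zeta$. For $s\notin S$ we have $|y_s|\le2a$, and $\|y\|\le b+1$. The Gaussian factor and the product over $s\notin S$ are therefore bounded below in modulus.

Choose the $v_s$ in order of increasing lag. Since $\Psi_0=I$, we have $y_s=y_s^0-v_s$, where $y^0_s\in[-b-1,b+1]$ depends only on choices at strictly smaller lags. Consider
$$\max_{0\le v\le\beta}|M_\xi(z_0(y^0-v))|$$
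as a function of the law of $\xi$, of $z_0$ and of $y^0$. By (F1) it is continuous on a compact set. It equals one if $z_0=0$. Otherwise it is positive, because a nonzero entire function cannot vanish on a segment. Hence it is at least $2c$ for some $c\in(0,1)$.

By equicontinuity, for large $N$ some $v_s\in N^{-1}\mathbb Z\cap[0,\beta]$ gives $|M_{\xi_s}(z_0y_s)|\ge c$. Later choices leave this factor unchanged. The product over $S$ is then at least $c^{b^2/a^2}$ in modulus, and $D\in\mathcal D_N$. ∎

### B.2 The nonlinear model

We show that subtracting a bounded number of univariate terms makes $G$ nearly normal. Write $f_k=(f_{jk})_{j\le d}$, so that $\|f_k^{(a)}(x)\|\le K$ for $a=1,2,3$.

**Lemma B.1.** *Let $\Delta(\omega)\in\mathbb R^d$ be Lipschitz, with $\mathbb E\Delta=0$, $\|\Delta\|\le b$ and $\mathbb E\|\partial\Delta\|^2\le\tau^2$. For every $t$ and $a\in\{1,2\}$,*
$$\Big\|\max_k|f_k^{(a)}(X_{t,k})^\top\Delta|\Big\|_{L^2}\le C_b\tau^{1/4}.$$

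*Proof.* We may assume $0<\tau\le1$. Put $r_k(x)=f_k^{(a)}(x)^\top\Delta$ and $\alpha_k=\sup_x|r_k(x)|$. The coordinates of $x$ in Assumption 5.3 can be chosen separately, so $\sum_k\alpha_k^2\le K^2b^2$. Also, $\|\nabla\alpha_k\|\le K\|\partial\Delta\|$ almost everywhere.

Let $\beta_k=\alpha_k-\mathbb E\alpha_k$, so that $\sum_k\beta_k^2\le4K^2b^2$. The Poincaré inequality, applied to $\beta_k$ and to $\beta_k^2$, gives
$$\mathbb E\beta_k^2\le K^2\tau^2,\qquad \mathbb E\beta_k^4\le(\mathbb E\beta_k^2)^2+4K^2\mathbb E[\beta_k^2\|\partial\Delta\|^2].$$
Summing yields $\mathbb E\max_k\beta_k^4\le C_b\tau^2$. The indices with $\mathbb E\alpha_k\le\tau^{1/4}$ therefore contribute at most $C_b\tau^{1/4}$ to the required norm.

There are at most $K^2b^2\tau^{-1/2}$ other indices. Fix one. The function $r_k$ is bounded by $Kb$ and is $Kb$-Lipschitz. At each fixed $x$, the Poincaré inequality gives $\mathbb Er_k(x)^2\le K^2\tau^2$. Cover $[-\tau^{-1/2},\tau^{-1/2}]$ by a grid of mesh $\tau^{1/2}$, which has $O(1/\tau)$ points. Then
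$$\mathbb Er_k(X_{t,k})^2\le C_b\big(\tau^{-1}\tau^2+\tau+\mathbb P(|X_{t,k}|>\tau^{-1/2})\big)\le C_b\tau.$$
Summing over these indices gives $C_b\tau^{1/2}$, as required. ∎

**Lemma B.2.** *There is $C_0=C_0(K,\rho)$ with the following property. For every $\kappa>0$ there is $N_0=N_0(K,\rho,\kappa)$ such that, for each $i$, we can find a sum $D^*$ of at most $N_0$ terms $g(X_{-h,k})$ satisfying two conditions:*

1. *Each term has $1\le h\le N_0$ and $g(0)=0$, and $g$ is 2-Lipschitz.*
2. *For $W=X_{0,i}-\xi_{0,i}-D^*$, the law of $W-\mathbb EW$ lies in $\mathcal S_{C_0}$ and is within $\kappa$ of a centered normal law in $d_{BL}$.*

*Proof.* **Construction.** Fix a depth $H$ and thresholds $0<\lambda_1\le\dots\le\lambda_H\le1$, to be chosen below. Start from the coordinate vector $p_0=e_i$, and write $\bar p_h=\mathbb Ep_h$. For $1\le h\le H$, define recursively
$$S_h=\Big\{k:\max_{a=1,2}\sup_x|f_k^{(a)}(x)^\top\bar p_{h-1}|>\lambda_h\Big\},$$
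$$p_{h,k}=f_k'(X_{-h,k})^\top\big(p_{h-1}-\mathbf 1_{\{k\in S_h\}}\bar p_{h-1}\big). \tag{B.1}$$
For $h>H$, use (B.1) with $S_h=\varnothing$. Set
$$D^*=\sum_{h=1}^H\sum_{k\in S_h}\big(f_k(X_{-h,k})-f_k(0)\big)^\top\bar p_{h-1}.$$
By the chain rule, $p_h$ is the gradient of $W$ with respect to $\epsilon_{-h}$ for every $h\ge1$. From (B.1),
$$\|p_h\|\le\rho\|p_{h-1}\|+\rho\|\bar p_{h-1}\|\mathbf 1_{\{h\le H\}}. \tag{B.2}$$
In particular $\|p_h\|\le2^h$. Choosing the coordinates of $x$ separately, as before, gives $|S_h|\le2K^24^H\lambda_h^{-2}$.

**Choice of thresholds.** Define
$$E_h=\max_{a=1,2}\max_k|f_k^{(a)}(X_{-h,k})^\top(p_{h-1}-\bar p_{h-1})|.$$
Let $b_h$ be the vector obtained from (B.1) by replacing $f_k'$ with $f_k''$. For $1\le h\le H$,
$$\|p_h\|_\infty,\ \|b_h\|_\infty\le\lambda_h+E_h,\qquad \partial p_h=\operatorname{diag}(b_h)\,\partial X_{-h}+J^{(1)}(X_{-h})^\top\partial p_{h-1}.$$
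Consequently,
$$\|\partial p_h\|\le C\sum_{l\le h}(\lambda_l+E_l). \tag{B.3}$$
We have $E_1=0$ and $E_h\le C_H$. Lemma B.1 gives
$$\|E_h\|_{L^2}\le C_H\Big(\sum_{l<h}(\lambda_l+\|E_l\|_{L^2})\Big)^{1/4}.$$
By induction, $\|E_h\|_{L^2}\to0$ as $\lambda_{h-1}\to0$. This is uniform over the model and does not depend on $\lambda_h,\dots,\lambda_H$. Given $\lambda\in(0,1)$, we can therefore choose $\lambda_H,\lambda_{H-1},\dots,\lambda_1$, in that order and depending only on $K,\rho,H,\lambda$, so that
$$\lambda_h+\|E_h\|_{L^2}\le\lambda,\qquad |S_h|^{1/2}\|E_h\|_{L^2}\le\rho^H/H\qquad(1\le h\le H). \tag{B.4}$$

**Decay of the gradient.** Separating the coordinates in $S_h$ from the others in (B.1) gives
$$\|p_h\|\le\rho\|p_{h-1}\|+|S_h|^{1/2}E_h.$$
By (B.4), $\|\bar p_h\|\le\mathbb E\|p_h\|\le2\rho^h$ for $h\le H$. Each function in $D^*$ is therefore 2-Lipschitz. Substituting into (B.2) gives the deterministic bound
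$$\|p_h\|\le(2h+1)\rho^h\qquad\text{for all }h.$$
Thus $W$ is $C_0$-Lipschitz in $\omega$, where $C_0$ does not depend on $H$ or $\lambda$. By (F2), its centered law lies in $\mathcal S_{C_0}$. The Poincaré inequality in the remote variables also shows that $W'=\mathbb E[W\mid\omega_{-H},\dots,\omega_0]$ satisfies
$$\|W-W'\|_{L^2}\le CH\rho^H.$$

**Normal approximation.** The gradient of $W$ in $\omega_0$ is constant. For $h\ge1$, its gradients in $\eta_{-h}$ and $\zeta_{-h}$ are $(u_k'(\eta_{-h,k})p_{h,k})_k$ and $B^\top p_h$. The Hessian in $\omega_{-H},\dots,\omega_0$ therefore has norm at most
$$C\sum_{h=1}^H(\|p_h\|_\infty+\|\partial p_h\|).$$
By (B.3) and (B.4), this is bounded by $C_H$ and has $L^2$ norm at most $C_H\lambda$. Its $L^4$ norm is at most $C_H\lambda^{1/2}$. By dominated convergence $W'$ is $C^2$, and Jensen's inequality transfers the gradient and Hessian bounds to it.

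Let $v=\operatorname{Var}W'$. Using (F3) when $v>\lambda^{1/4}$, and the trivial bound $2\sqrt v$ otherwise, we obtain
$$d_{BL}\big(W-\mathbb EW,\ N(0,v)\big)\le CH\rho^H+C_H\lambda^{1/8}.$$
Choose $H$ large and then $\lambda$ small. The bounds on $|S_h|$ determine $N_0$. ∎

We now finish the proof of Theorem 5.4. Every normal law in $\mathcal S_{C_0}$ satisfies $|M(z)|\ge e^{-C_0^2R^2/2}$ on $|z|\le R$. By (F1), there is $\kappa>0$ such that every law in $\mathcal S_{C_0}$ within $\kappa$ of a centered normal law satisfies half this bound. Apply Lemma B.2 with this $\kappa$. Since $|\mathbb EW|\le CN_0$, we obtain $|M_W|\ge2c_0$ on $|z|\le R$ for some $c_0>0$.

Approximate each function in $D^*$ by an element of $\mathcal G_N$, rounding its chord slopes between consecutive knots. The error is at most $C(1+|x|)/N$ on $[-N,N]$ and at most $4|x|$ elsewhere. For $N\ge N_0$, the resulting $D\in\mathcal D_N$ satisfies $\|D-D^*\|_{L^2}\le CN_0/N$. Both variables have $\psi_2$ norm at most $CN_0$. By Cauchy–Schwarz, $|M_G-M_W|\le c_0$ on $|z|\le R$ for all large $N$. ∎

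## Appendix C. Proof of Theorem 5.5

**Step 1: tuning.** The $\delta$-non-Gaussian laws in $\mathcal S_K$ form a compact set. If this set is empty, take $\mathcal C=\varnothing$. Otherwise each has a zero by (F1), and having a zero in a given open disk is an open condition by Rouché's theorem. So there is $R\ge1$ such that each has a zero in $|z|<R$.

Take $N,c_0$ from Theorem 5.4. By (A.1), there is $C_1\ge c_0$ such that $|M_G|,|M_G'|\le C_1$ on $|z|\le R+1$ for every $D\in\mathcal D_N$. Put $r=c_0/(2C_1)$. For any circle with center in $|z|\le R$ and radius at most $r$, Theorem 5.4 supplies an adjustment $D^\gamma$ such that
$$|M_G|\ge c_0/2\quad\text{on and inside }\gamma. \tag{C.1}$$

Zeros are isolated. Hence, for each $\delta$-non-Gaussian law, some such circle encloses a zero and passes through none. The same circle works, with a common lower bound on $|M_\xi|$, for all nearby laws. A finite subcover gives $\mathcal C$ and $c_*>0$ such that, for every $\delta$-non-Gaussian law, some $\gamma\in\mathcal C$ encloses a zero and has $\min_\gamma|M_\xi|\ge c_*$. Set
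$$a_1=c_*c_0/4,\qquad a_2=a_1c_0/(8C_1).$$

**Step 2: concentration.** By (A.1), outside an event of probability $e^{-T}$,
$$\max_{1\le t\le T,\ k\le d}|X_{t,k}-\bar X_{t,k}|\le T^{-5}. \tag{C.2}$$
For $|z|\le R+1$, the summands $e^{z[Z_t]}$ and $[Y_t]e^{z[Z_t]}$ are bounded by $T^{o(1)}$. They are $T^{o(1)}$-Lipschitz in $z$ and in the at most $N+2$ coordinates on which they depend. Clipping occurs with probability at most $C\exp(-c\log^{4/3}T)$. Thus clipping, and then replacing $X$ by $\bar X$, each change a summand in $L^2$ by less than any power of $1/T$.

After the replacement, the summands in each residue class modulo $2L$ are independent. Apply Hoeffding's inequality to each class, on a net of mesh $1/T$ in $z$. For $1\le x\le T$, an average over $n'\le T$ consecutive times then differs from the corresponding unclipped population quantity by at most
$$T^{o(1)}\sqrt{x/n'}, \tag{C.3}$$
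uniformly in $z$, except with probability $T^Ce^{-x}$.

**Step 3: selection.** Take $x=(N+3)T^{1-\varepsilon}$ in (C.3), and a union bound over the $O(d^{N+1})$ pairs $(i,D)$. With probability at least $1-e^{-\sqrt T}$,
$$\sup_{|z|\le R+1}|\widetilde M_D-M_\xi M_G|\le a_2/3\quad\text{for all }i,D. \tag{C.4}$$
Assume (C.4). If $\min_\gamma|\widetilde M_D|\ge a_2$, Rouché's theorem shows that its zero count is the count for $M_\xi$ plus the count for $M_G$.

On a kept circle, $|M_\xi|\ge a_1/(2C_1)$. By (C.1), the adjustment $D^\gamma$ has $|M_\xi M_G|\ge2a_2$ there, so it takes part in the minimization. It contributes no zeros of $M_G$. Hence no minimizer does. Every returned pair is therefore valid, has the correct $\nu$, and satisfies $\min_\gamma|M|\ge a_2/2$.

If $i$ is $\delta$-non-Gaussian, the circle from Step 1 has $|M_\xi M_G|\ge2a_1$ for $D^\gamma$. It is kept and has a positive count. This proves part 1.

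**Step 4: variance.** Fix a valid pair with $\min_\gamma|M|\ge a_2/2$, and let $\sigma^2=\mathbb E\phi_t^2$. Since $|\phi_t|\le C(1+|Y_t|)e^{(R+1)|Z_t|}$, we have $\sigma\le C$.

Put $w(x)=\Lambda[e^{zx}/M]$. Then $\mathbb E[Z_tw(Z_t)]=\Lambda[M'/M]=1$. Moreover, $\phi_t$ equals $\epsilon_{t+1,j}w(Z_t)$ plus a function of the process up to time $t$. Therefore
$$\sigma^2\ge K^{-2}\,\mathbb Ew(Z_t)^2\ge K^{-2}/\mathbb EZ_t^2\ge c.$$

For $s<t$, the variable $\phi_s$ does not involve $\xi_{t,i}$. When $s=t-1$, this uses $j\ne i$. By Lemma 3.1, the $\phi_t$ are centered and uncorrelated.

Now let $i\to j$ and $i'\to j$ be distinct null edges, with variables $\phi_t$ and $\phi'_t$. For $s\le t$, the variable $\phi'_s$ does not involve $\xi_{t,i}$. When $s=t$, this uses $\theta_{ji}=0$ and $i'\ne i$. Lemma 3.1 and symmetry give
$$\mathbb E[\phi_t\phi_s']=0\quad\text{for all }s,t. \tag{C.5}$$

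**Step 5: linearization.** The variables $\bar X_s$ corresponding to the estimation sample are independent of $X_1,\dots,X_{T_1}$. We may therefore condition on the selection sample, assume (C.4) and $\mathcal A_i$, and treat $(D,\gamma)$ as fixed in all statements about those barred variables. The failure of (C.2) is accounted for unconditionally.

Let $\bar\phi_t$ be $\phi_t$ evaluated at the clipped, barred variables. Then $|\bar\phi_t|\le T^{o(1)}$, and for fixed $(D,\gamma)$ we have $\|\bar\phi_t-\phi_t\|_{L^2}\le T^{-4}$. Apply Step 2 with $x=T^{0.1}$, also to $\bar\phi_t$ and $\bar\phi_t^2$. Except with probability $T^C\exp(-T^{0.1})$,
$$\sup_\gamma\big(|\widehat M-M|+|\widehat Q-Q|\big)+\Big|\frac1n\sum_t\bar\phi_t\Big|+\Big|\frac1n\sum_t\bar\phi_t^2-\sigma^2\Big|\le T^{-0.44}.$$
On this event,
$$\frac{\widehat Q}{\widehat M}-\frac QM=\frac{\widehat Q-(Q/M)\widehat M}{M}+O(T^{-0.88})\quad\text{on }\gamma.$$
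By (3.3), $\widehat\theta_{ji}-\theta_{ji}=n^{-1}\sum_t\bar\phi_t+O(T^{-0.88})$. Likewise, $\max_t|\widehat\phi_t-\bar\phi_t|\le T^{-0.43}$, so $\widehat\sigma_{ji}^2=\sigma^2+O(T^{-0.42})$. This proves part 2 and gives
$$\frac{\sqrt n(\widehat\theta_{ji}-\theta_{ji})}{\widehat\sigma_{ji}}=\frac1{\sigma\sqrt n}\sum_t(\bar\phi_t-\mathbb E\bar\phi_t)+O(T^{-0.3}). \tag{C.6}$$

**Step 6: normal approximation.** We treat one linear edge, or two null edges into the same response jointly. Divide the time range into blocks of length $\lfloor T^{0.3}\rfloor$, separated by gaps of length $2L$. The final piece may be shorter.

The gap sums are independent, number $O(T^{0.7})$, and are bounded by $T^{o(1)}$. By Hoeffding's inequality, they contribute at most $T^{-0.095}$ to (C.6), except with probability $C\exp(-T^{0.1})$.

The normalized block sums are independent and bounded by $T^{-0.2+o(1)}$. By Step 4, their total covariance is $I+O(T^{-0.29})$. Apply (F4) with $\lambda=T^{-0.095}$. The resulting normal vector can be coupled to a standard one within $T^{-0.2}$, except with probability $\exp(-T^{0.1})$.

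Altogether, the studentized errors can be compared in both directions with standard normals, with an enlargement $T^{-0.09}$ and an additive error $\exp(-T^{0.09})$. For $0\le x\le T^{1/40}$,
$$\bar\Phi(x\pm T^{-0.09})=\bar\Phi(x)\big(1+O(T^{-0.065})\big),\qquad \exp(-T^{0.09})=o\big(T^{-1}\bar\Phi(x)^2\big).$$
Averaging over the selection sample proves part 3. ∎

The same argument gives an estimate that we need next. For two null edges into $j$ with $\delta$-non-Gaussian causes, and for $2\bar\Phi(T^{1/40})\le u\le1$,
$$\mathbb P(P_{ji}\le u)=u\big(1+O(T^{-1/20})\big),\qquad \mathbb P(P_{ji}\le u,\ P_{ji'}\le u)=u^2\big(1+O(T^{-1/20})\big). \tag{C.7}$$

## Appendix D. Proof of Theorem 5.7

**Part 1.** Let $m=d(d-1)$ and $a=\alpha/(m\sum_{l\le m}l^{-1})$. Since $a\ge\alpha d^{-4}$ and $\log d\le T^{1/25}$, Theorem 5.5 applies at every level $ka$ with $1\le k\le m$. Each null p-value $P$ thus satisfies $\mathbb P(P\le ka)\le(1+o(1))ka$, uniformly.

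If BY makes $\widehat k$ rejections, this edge contributes at most
$$\frac{\mathbf 1\{P\le\widehat ka\}}{\max(\widehat k,1)}\le\sum_{k<m}\frac{\mathbf 1\{P\le ka\}}{k(k+1)}+\frac{\mathbf 1\{P\le ma\}}m$$
to the FDP. The expectation of the right side is at most $(1+o(1))\alpha/m$. Summing over the null edges proves FDR control.

Next apply Theorem 5.5 with $x=3\sqrt{\log(dT)}$ and take a union bound. With probability tending to one, every strong edge has no abstention, $\widehat\sigma_{ji}\le C$, and studentized error at most $x$ in absolute value. For large $C_*$, all their p-values are then below $a$.

**Part 2.** Let $r\to\infty$ be the number of strong edges among the $m$ tested. By the preceding argument, BH makes $\widehat k\ge r$ rejections with probability tending to one.

Let $V(u)$ count the null p-values that are at most $u$. By (C.7), for $\alpha r/m\le u\le1$,
$$\mathbb E(V(u)-m_0u)^2\le Cmu+CT^{-1/20}(mu)^2.$$
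Fix $\kappa\in(0,1)$, and cover this range by a geometric grid of ratio $1+\kappa$. Chebyshev's inequality shows that $|V(u)-m_0u|\le\kappa mu$ at all grid points, except with probability
$$C_{\kappa,\alpha}\big(r^{-1}+T^{-1/20}\log d\big)\to0.$$
Monotonicity extends the bound to the whole range, with $3\kappa$ in place of $\kappa$. At $\widehat u=\alpha\widehat k/m$, we have $\mathrm{FDP}=\alpha V(\widehat u)/(m\widehat u)$. Hence $|\mathrm{FDP}-\alpha m_0/m|\le3\kappa$ with probability tending to one. Boundedness gives convergence in mean. ∎

## Appendix E. Proof of Theorem 5.8

In each part we construct two priors that give probability $1-o(1)$ to the respective hypotheses, and whose mixtures of data laws have total variation distance $o(1)$. This implies the claim. We use a standard consequence of Pinsker's inequality: if $\Sigma_1\succeq cI$, then
$$d_{TV}\big(N(\mu_1,\Sigma_1),N(\mu_2,\Sigma_2)\big)\le C\big(\|\mu_1-\mu_2\|+\|\Sigma_1-\Sigma_2\|_F\big), \tag{E.1}$$
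where $\|\cdot\|_F$ is the Frobenius norm.

**Part 1.** Let $m=\lfloor(d-2)/2\rfloor$, $a=\rho/4$ and $b=\rho/8$. Divide series $3,\dots,2m+2$ into two blocks $W,V$ of size $m$. Any remaining series is independent noise. Consider
$$W_t=\xi_t^W,\qquad V_t=aW_{t-1}+\xi_t^V,$$
$$X_{t,1}=w^\top W_{t-1}+\xi_{t,1},\qquad X_{t+1,2}=\theta X_{t,1}+\tilde w^\top V_t+\xi_{t+1,2}.$$
Define
$$\Sigma^\theta=\begin{pmatrix}b^2&-\theta(1+b^2)\\-\theta(1+b^2)&b^2+\theta^2(1+b^2)\end{pmatrix}.$$
Draw the pairs $(w_k,\tilde w_k)$ independently from the centered normal law with variances $\Sigma^\theta_{11}/m$ and $\Sigma^\theta_{22}/((1+a^2)m)$, and covariance $\Sigma^\theta_{12}/(am)$. Choose $\theta_0\le\rho^2/64$ sufficiently small. For $\theta\in\{0,\theta_0\}$, this law exists, and $\|w\|,\|\tilde w\|\le\rho/4$ with probability tending to one. On that event $\|A_1\|\le\rho$.

Given the processes $W,V$, the pairs $(w^\top W_{t-1},\tilde w^\top V_t)$ for $0\le t\le T$ are jointly normal. Their conditional covariance has expectation $I\otimes\Sigma^\theta$, and each entry has variance $O(1/m)$. By (E.1), we may replace them by independent $N(0,\Sigma^\theta)$ pairs, independent of $W,V$, at a total variation cost $O(T/\sqrt m)=o(1)$.

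After this replacement, the pairs $(X_{t,1},X_{t+1,2}-\xi_{t+1,2})$ are independent centered normals with covariance $\operatorname{diag}(1+b^2,b^2)$. The law of the data no longer depends on $\theta$.

**Part 2.** Let $m=d-2$, and draw $w,\tilde w$ independently from $N(0,\theta_0I_m/m)$. Under both hypotheses, set
$$X_{t,1}=\epsilon_{t,1},\qquad V_t=wX_{t-1,1}+\epsilon_t^V.$$
The null and alternative response equations are, respectively,
$$X_{t+1,2}=w^\top V_t+\epsilon_{t+1,2},\qquad X_{t+1,2}=\tilde w^\top V_t+\theta_0X_{t-1,1}+\epsilon_{t+1,2}.$$
In both cases $\Psi_h=0$ for $h\ge3$, and the row bounds for $h=1,2$ hold with probability tending to one.

Stack the times $0\le t\le T$. Let $x=(X_{t-1,1})_t$, and let $V$ and $\Xi$ have rows $V_t^\top$ and $(\xi^V_t)^\top$. Condition on series 1, $V$ and $\Xi$, whose joint law is the same under both priors. The matrix $\widetilde V=V-\Xi$ equals $xw^\top$ plus independent standard normal entries. Hence the conditional law of $w$ is
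$$N(v\widetilde V^\top x,\ vI),\qquad v=(m/\theta_0+\|x\|^2)^{-1}.$$
Apart from the common independent noise $(\xi_{t+1,2})_t$, the two conditional response laws are
$$N(vV\widetilde V^\top x,\ I+vVV^\top)\qquad\text{and}\qquad N(\theta_0x,\ I+\theta_0VV^\top/m).$$

With probability tending to one, $\|x\|^2\le3T$. Given such an $x$, the vector $V\widetilde V^\top x$ is a sum of $m$ independent vectors. Each has mean $(1+\theta_0\|x\|^2/m)x$ and expected squared norm $O(T^2)$. Therefore
$$\mathbb E[vV\widetilde V^\top x\mid x]=\theta_0x,\qquad \mathbb E\big[\|vV\widetilde V^\top x-\theta_0x\|^2\mid x\big]=O(T^2/m).$$
The two covariance matrices differ in Frobenius norm by at most $|v-\theta_0/m|\,\|V\|_F^2=O_P(T^2/m)$. By (E.1), the conditional total variation distance tends to zero in probability. It is bounded, so its expectation also tends to zero. ∎
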